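\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tH}{\widetilde H}
\newcommand{\ord}{\operatorname{ord}}

\title{Loewner rational interpolation at well-chosen frequencies\\ is optimal up to a factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a Loewner model and its response to noise depend on the frequencies at which it interpolates. We show that for every continuous frequency response, every frequency band, and every order $n$, there are at most $2n$ points in the band whose Loewner model has at most twice the uniform error of the best model of order $n$. The factor two is sharp for every $n$. Nothing is assumed about conditioning, stability, or the size of the noise, and the points are obtained from the measured response alone by levelling the peaks of the error. For stable systems of order $n$ we also give points that do not depend on the noise. At these points, relative Gaussian noise of size $\sigma$ below an explicit threshold causes a relative $\mathcal H_2$ error of order $\sigma$, with a constant independent of the system and of $n$.
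\end{abstract}

\section{Introduction}
The Loewner approach \cite{AA,MA} turns $2n$ values of a transfer function into a model of order $n$. Its only design parameters are the interpolation points, and in an experiment these lie on the imaginary axis. Drma\v{c} and Peherstorfer \cite{DP} proved that small Gaussian noise changes the model at a given frequency by an amount proportional to the standard deviation. Both their constant and their admissible noise level involve the condition number of the Loewner pencil, which depends strongly on the points. They left open how to select and partition the points, and how to bound the error in the $\mathcal H_2$ norm. The selection problem raises a prior question: do good points always exist? An interpolant reproduces the noise exactly and may have poles between the points, so it is conceivable that for some responses all choices are bad. Our main result is that some choice is always within a factor two of the best model of the same order.

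The influence of the points has been studied through experiments \cite{Ionita}, pseudospectra \cite{EI}, and eigenvalue sensitivities \cite{ZGA}. Greedy selection is used in \cite{CGB} and, combined with least squares, in the AAA algorithm \cite{AAA}. These works do not bound the error by a multiple of the best uniform error. Models that are $\mathcal H_2$ optimal are interpolants, but at points off the imaginary axis \cite{GAB}. For real-valued functions on an interval, best approximants interpolate because their errors alternate in sign, and the BRASIL algorithm \cite{Hof} computes them by moving the points until the error peaks are level. A frequency response is complex-valued, and its best error need not vanish anywhere. The closest result for complex-valued functions is due to Jawecki \cite[Proposition~6]{Jaw}, who adapted an argument of Levin \cite{Levin} to show that half the smallest error peak of an interpolant is a lower bound for the best error. He applied this to $e^{\ii\omega x}$, for which an interpolant with level peaks was known \cite{JS}. He also obtained asymptotically optimal interpolants on shrinking domains \cite{Jaw2}. We know of no earlier theorem that provides near-best rational interpolants for general complex-valued data.

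Theorem~\ref{thm:main} provides them. The difficulty is that the interpolant need not exist for given points and does not depend continuously on them. We therefore solve for the points and the model together, by a Borsuk--Ulam argument applied to a regularized error. When the regularization is removed, points may merge, but we show that the order of the model drops enough to pay for every lost point. The theorem covers absolute and relative errors and gives bounds for noise of any size. Section~\ref{sec:fixed} then treats points that are fixed before the noise is drawn, and proves an $\mathcal H_2$ bound in the noise model of \cite{DP} for systems of order $n$.

\section{Dynamical systems and their Loewner models}
This section fixes notation and collects known facts.

\subsection{Linear time-invariant systems}
We consider real single-input single-output systems $E\dot x=Ax+Bu$, $y=Cx$, with nonsingular $E$. The transfer function $H(s)=C(sE-A)^{-1}B$ is real and strictly proper. A rational function is \emph{stable} if it is proper and its poles lie in the open left half-plane. Poles are counted with multiplicity, and $\|\cdot\|_\infty$ is the supremum over the imaginary axis.

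A stable function $G$, possibly with complex coefficients, has Hankel singular values $h_1(G)\ge h_2(G)\ge\cdots$. The number of nonzero ones is the number of poles. We use the following facts \cite{Glover}.
\begin{itemize}
\item[(H1)] If $G$ is real, there is a real stable $G_n$ with at most $n$ poles, in general with $G_n(\infty)\neq0$, such that $\|G-G_n\|_\infty\le\sum_{j>n}h_j(G)$.
\item[(H2)] $\|G-G(\infty)\|_\infty\le2\sum_jh_j(G)$.
\item[(H3)] A rational function $R$ with $\|G-R\|_\infty<h_n(G)$ has at least $n$ poles in the open left half-plane.
\end{itemize}

\subsection{Loewner rational interpolation}
Let values of a function $F$ be given at $2k$ distinct points, partitioned into $\mu_1,\dots,\mu_k$ and $\gamma_1,\dots,\gamma_k$. Put
\[
L_{jl}=\frac{F(\mu_j)-F(\gamma_l)}{\mu_j-\gamma_l},\qquad
L^{(s)}_{jl}=\frac{\mu_jF(\mu_j)-\gamma_lF(\gamma_l)}{\mu_j-\gamma_l},\qquad
\widehat B_j=F(\mu_j),\qquad \widehat C_l=F(\gamma_l).
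\]
If the pencil $L^{(s)}-sL$ is regular, the \emph{Loewner model} is the system with transfer function $\widehat C(L^{(s)}-sL)^{-1}\widehat B$. The matrix $L$ may be singular. For $k=0$ the model is zero.

For a rational function $R=P/Q$ in lowest terms, define its \emph{order} as $\ord R=\max\{\deg P+1,\deg Q\}$, with $\ord0=0$. For strictly proper $R$ this is the number of poles. The next lemma is standard; see \cite{AA,MA}.

\begin{lemma}\label{lem:loewner}
Suppose that $R$ has order $k$ and agrees with $F$ at $2k$ distinct points. Then, for every partition of these points, the Loewner pencil is regular and the model has transfer function $R$.
\end{lemma}
\begin{proof}
Let $k\ge1$ and $Q(s)\ne0$. The polynomials $(z-s)P(z)$ and $Q(z)$ are coprime and the larger degree is $k$, so their $k\times k$ B\'ezout matrix is nonsingular. The matrix $L^{(s)}-sL$ consists of the divided differences of $(z-s)R(z)$. It is therefore this B\'ezout matrix multiplied on both sides by nonsingular Vandermonde and diagonal matrices, and is nonsingular too. For $s=\gamma_l$ its $l$th column is $\widehat B$, and for $s=\mu_j$ its $j$th row is $\widehat C$. Hence the model agrees with $R$ at $2k$ points. By Cramer's rule the difference has a numerator of degree at most $2k-1$, so it is zero.
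\end{proof}

\section{Selecting interpolation points from a noisy frequency response}
The main result is Theorem~\ref{thm:main}. It rests on a bound for the smallest error peak and on a fixed-point lemma that levels the peaks.

\subsection{Measured responses and the best error}
Fix $n\ge1$ and a band
\[
\Omega=\{\ii\omega:\ \omega\in\R,\ a\le|\omega|\le b\},\qquad 0\le a<b\le\infty .
\]
A \emph{response} is a continuous function $F:\Omega\to\C$ with $F(\bar s)=\overline{F(s)}$ that tends to zero at infinity if $b=\infty$. In all cases we set $F(\infty)=0$. A response may be a transfer function plus noise. It need not be rational or analytic.

To treat absolute and relative errors together, fix $\alpha>0$ and $\beta\ge0$, and measure errors in units of
\[
\tau(s)=\bigl(\alpha^2+\beta^2|F(s)|^2\bigr)^{1/2}.
\]
Absolute errors correspond to $\alpha=1$, $\beta=0$. Relative errors with a floor $\alpha$ correspond to $\beta=1$. Define
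\begin{equation}\label{eq:best}
\Delta_n(F)=\inf_G\ \sup_{\Omega\cup\{\infty\}}\frac{|F-G|}{\tau},\qquad
\Delta_n^*(F)=\frac{2\Delta_n(F)}{1-\beta\Delta_n(F)} ,
\end{equation}
where $G=p/q$ runs over all real rational functions with $\deg p,\deg q\le n$. This includes all systems of order at most $n$, stable or not. The choice $G=0$ shows that $\beta\Delta_n(F)<1$. For absolute errors, $\Delta_n^*=2\Delta_n$.

\subsection{The smallest error peak}
Frequencies $a<\omega_1<\dots<\omega_n<b$ divide $[a,b]$ into the $n+1$ \emph{gaps}
\[
J_0=[a,\omega_1],\quad J_1=[\omega_1,\omega_2],\quad\dots,\quad J_n=[\omega_n,b].
\]
The following lemma is the argument of Levin and Jawecki \cite{Levin,Jaw}, in a weighted form that allows $Q$ to vanish.

\begin{lemma}\label{lem:gap}
Let $P,Q$ be real polynomials with $\deg P\le n-1$ and $\deg Q\le n$, and suppose that $P=FQ$ at $\ii\omega_1,\dots,\ii\omega_n$. Then there is a gap $J_l$ such that
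\[
|FQ-P|\le\Delta_n^*(F)\,\tau\,|Q|\qquad\text{at $\ii\omega$ for all finite $\omega\in J_l$.}
\]
\end{lemma}
\begin{proof}
Let $\delta>\Delta_n(F)$ with $\beta\delta<1$. Choose $G=p/q$ in lowest terms with $|F-G|\le\delta\tau$ on $\Omega\cup\{\infty\}$. Then $q$ has no zero in $\Omega$, and the coefficients of $s^n$ satisfy $|p_n|\le\delta\alpha|q_n|$. Since $p,q,P,Q$ are real, there is a real polynomial $\varphi$ of degree at most $2n$ with
\[
\varphi(\omega^2)=\delta^2|q|^2\bigl(\alpha^2|Q|^2+\beta^2|P|^2\bigr)-|Pq-pQ|^2\qquad\text{at }s=\ii\omega .
\]
Its coefficient of degree $2n$ is $Q_n^2(\delta^2\alpha^2q_n^2-p_n^2)\ge0$, where $Q_n$ is the coefficient of $s^n$ in $Q$. At the interpolation points,
\[
\varphi(\omega_j^2)=|qQ|^2\bigl(\delta^2\tau^2-|F-G|^2\bigr)\ge0 .
\]

Suppose that every gap $J_l$ contains a finite $y_l$ with $\varphi(y_l^2)<0$. Consider the divided difference of $\varphi$ at the $2n+1$ points
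\[
y_0^2<\omega_1^2<y_1^2<\dots<\omega_n^2<y_n^2 .
\]
Its weights are positive at the $y_l^2$ and negative at the $\omega_j^2$, so it is negative. But it equals the coefficient of degree $2n$, a contradiction.

Hence $\varphi(\omega^2)\ge0$ on some gap. There
\[
|P-GQ|\le\delta\bigl(\alpha^2|Q|^2+\beta^2|P|^2\bigr)^{1/2}\le\delta\tau|Q|+\beta\delta|P-FQ| .
\]
Adding $|GQ-FQ|\le\delta\tau|Q|$ gives $(1-\beta\delta)|P-FQ|\le2\delta\tau|Q|$. Finally let $\delta\downarrow\Delta_n(F)$ along a sequence for which the gap is the same.
\end{proof}

\subsection{A fixed-point lemma}
The Borsuk--Ulam theorem states that a continuous odd map from the sphere $S^m$ to $\R^m$ has a zero. It is a classical tool in approximation theory \cite{Pinkus}. We need a combination of it with Brouwer's theorem, and include a proof.

\begin{lemma}\label{lem:BU}
Let $X\subset\R^d$ be nonempty, compact, and convex. Let $\Psi:S^m\times X\to\R^m$ and $\Phi:S^m\times X\to X$ be continuous, with $\Psi(-u,x)=-\Psi(u,x)$ and $\Phi(-u,x)=\Phi(u,x)$. Then there is a pair $(u,x)$ with $\Psi(u,x)=0$ and $\Phi(u,x)=x$.
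\end{lemma}
\begin{proof}
Let $\pi$ be the nearest-point projection onto $X$. For $0\ne u\in\R^{m+1}$ and $Y\in\R^{d\times(m+1)}$, put $\hat u=u/\|u\|_2$, $x=\pi(Yu)$, and
\[
\Gamma(u,Y)=\bigl(\|u\|_2\,\Psi(\hat u,x),\ Y-\Phi(\hat u,x)u^T\bigr),\qquad\Gamma(0,Y)=(0,Y).
\]
This map is continuous and odd, and its target has one dimension fewer than its domain. Let $r>\max_{x\in X}\|x\|_2$. By the Borsuk--Ulam theorem, $\Gamma$ has a zero on the boundary of the symmetric convex body $\{\|u\|_2\le1,\ \|Y\|_F\le r\}$. At this zero $Y=\Phi u^T$, so $\|Y\|_F<r$ and therefore $\|u\|_2=1$. Thus $\Psi(u,x)=0$ and $Yu=\Phi(u,x)\in X$, which gives $x=\Phi(u,x)$.
\end{proof}

\subsection{Bounding the error of the Loewner model}

\begin{theorem}\label{thm:main}
For every response $F$ and every $n\ge1$ there are $k\in\{0,\dots,n\}$ and $2k$ distinct points $\pm\ii\omega_1,\dots,\pm\ii\omega_k\in\Omega$ with the following property. For every partition, the Loewner pencil built from the values of $F$ at these points is regular, and the transfer function $\tH$ of the model is real and satisfies
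\begin{equation}\label{eq:main}
|F(s)-\tH(s)|\le\Delta_n^*(F)\,\tau(s),\qquad s\in\Omega .
\end{equation}
In particular, for absolute errors,
\[
\sup_\Omega|F-\tH|\le2\Delta_n(F).
\]
If $\tH$ has $n$ poles, then $|F-\tH|/\tau$ has the same maximum on all $n+1$ gaps.
\end{theorem}

\begin{proof}
\emph{Step 1: levelling a regularized error.}
Let $T=\arctan b-\arctan a$ and $0<\eta<T/(n+1)$. We describe the points by the lengths of the gaps in the variable $\arctan\omega$:
\[
X=\Bigl\{g\in\R^{n+1}:\ g_l\ge\eta,\ \sum_{l=0}^ng_l=T\Bigr\},\qquad
\omega_j(g)=\tan\bigl(\arctan a+g_0+\dots+g_{j-1}\bigr).
\]
Identify $u\in S^{2n}$ with the $2n+1$ coefficients of a pair of real polynomials $(P,Q)$ with $\deg P\le n-1$ and $\deg Q\le n$. Define
\[
\rho(\omega)=\bigl(|Q(\ii\omega)|^2+\eta(1+\omega^2)^n\bigr)^{1/2},\qquad
\psi(\omega)=\frac{|(FQ-P)(\ii\omega)|}{\tau(\ii\omega)\,\rho(\omega)} .
\]
Both functions are even in $\omega$. If $b=\infty$, then $\psi(\omega)\to0$ as $\omega\to\infty$, uniformly in $u$, and we set $\psi(\infty)=0$. So the peaks $M_l(u,g)=\max_{J_l}\psi$ are continuous in $(u,g)$. They are also even in $u$. Apply Lemma~\ref{lem:BU} with
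\[
\Psi(u,g)=\bigl((FQ-P)(\ii\omega_j)\bigr)_{j=1}^n\in\C^n\cong\R^{2n},\qquad
\Phi(u,g)=\pi\bigl(g-M(u,g)\bigr),
\]
where $M=(M_0,\dots,M_n)$ and $\pi$ is the projection onto $X$. We obtain polynomials $P_\eta,Q_\eta$ and points at which $P_\eta=FQ_\eta$. Write $\rho_\eta,\psi_\eta$ for the associated functions, and put $\lambda_\eta=\min_lM_l$. Since $\rho_\eta\ge|Q_\eta|$, Lemma~\ref{lem:gap} gives
\[
\lambda_\eta\le\Delta_n^*(F).
\]

The fixed-point equation means that $M^T(g'-g)\ge0$ for all $g'\in X$. If $M_l>\lambda_\eta$, then $g_l=\eta$, because otherwise we could move length from $J_l$ to a gap with the smallest peak and violate this inequality. We have shown:
\begin{itemize}
\item[(a)] $\psi_\eta\le\lambda_\eta$ on $[a,b]$ outside a set of length at most $n\eta$ in the variable $\arctan\omega$;
\item[(b)] $\psi_\eta$ vanishes at each $\omega_j$, and every gap contains a point where $\psi_\eta\ge\lambda_\eta$.
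\end{itemize}

\emph{Step 2: removing the regularization.}
Let $\eta\to0$ along a sequence such that $(P_\eta,Q_\eta)\to(P,Q)\neq(0,0)$, $\lambda_\eta\to\lambda\le\Delta_n^*(F)$, and each $\omega_j$ converges in $[a,b]$, possibly to $\infty$. Every finite $\omega\in[a,b]$ is a limit of points at which the inequality in (a) holds. Hence
\[
|FQ-P|\le\lambda\tau|Q|\qquad\text{on }\Omega .
\]
In particular $Q\ne0$. The real rational function $R=P/Q$ is therefore bounded on $\Omega$ and satisfies $|F-R|\le\lambda\tau$ there. By Lemma~\ref{lem:loewner}, it remains to find $\ord R$ conjugate pairs of points at which $R=F$. If $\lambda=0$, any points will do and all claims follow. Assume $\lambda>0$.

\emph{Step 3: points merge only at zeros of $Q$.}
For $\ii\xi\in\Omega$, let $c_\xi$ be the number of the $2n$ points $\pm\omega_j$ that converge to $\xi$, and let $m_\xi\ge0$ be the multiplicity of $\ii\xi$ as a zero of $Q$. Let $c_\infty$ be the number of indices $j$ with $\omega_j\to\infty$. We claim that
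\begin{equation}\label{eq:clusters}
c_\xi\le m_\xi+1,\qquad\deg Q\le n-2c_\infty .
\end{equation}

Let $\xi$ be a limit of the points, finite or infinite, and write $F_\xi$, $R_\xi$ for the values of $F$ and $R$ there. Both are finite. Choose $0<\theta<\lambda\alpha$ with $\theta\ne|F_\xi-R_\xi|$, and consider
\[
\chi_\eta(\omega)=|F_\xi Q_\eta(\ii\omega)-P_\eta(\ii\omega)|^2-\theta^2\rho_\eta(\omega)^2 .
\]
These are real polynomials in $\omega$ of degree at most $2n$. They converge coefficientwise to
\[
\chi(\omega)=|Q(\ii\omega)|^2\bigl(|F_\xi-R(\ii\omega)|^2-\theta^2\bigr),
\]
where the second factor has a finite nonzero limit at $\xi$. Because $|Q_\eta|\le\rho_\eta$, we have
\[
\left|\frac{|F_\xi Q_\eta-P_\eta|}{\rho_\eta}-\tau\psi_\eta\right|\le|F-F_\xi| .
\]
Now use the continuity of $F$ and $\tau\ge\alpha$. For small $\eta$, the polynomial $\chi_\eta$ is negative at the interpolation points that tend to $\xi$. It is positive at those peak points from (b), and at those mirror images of them, that tend to $\xi$.

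Let $\xi$ be finite. There is such a peak point strictly between any two consecutive interpolation points that tend to $\xi$. This includes the pair $\pm\omega_1$ when $\xi=0$, since then $a=0$. Thus at least $2(c_\xi-1)$ zeros of $\chi_\eta$ tend to $\xi$. The multiplicity of $\xi$ as a zero of $\chi$ is exactly $2m_\xi$. The first inequality in \eqref{eq:clusters} follows.

Let $\xi=\infty$, so that $b=\infty$ and $F_\xi=0$. Each of the last $c_\infty$ points $\omega_j$ is followed by a finite peak point in $J_j$. Beyond the last peak point, $\chi_\eta$ becomes negative again, because $\deg P_\eta<n$. This gives $2c_\infty$ zeros that tend to $+\infty$. As $\chi_\eta$ is even, as many tend to $-\infty$. Hence $2\deg Q=\deg\chi\le2n-4c_\infty$. This is the second inequality in \eqref{eq:clusters}, which is trivial when $c_\infty=0$.

\emph{Step 4: counting the remaining points.}
Let $m=\sum_\xi m_\xi$ be the number of zeros of $Q$ in $\Omega$. All of them cancel in $P/Q$, so $\ord R\le n-m$. If $c_\infty\ge1$, then $R$ is bounded at infinity, so $\deg P\le\deg Q\le n-2c_\infty$ and $\ord R\le n-2c_\infty-m+1$. In both cases
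\[
k:=\ord R\le n-c_\infty-m .
\]
Of the $2n$ points $\pm\omega_j$, exactly $2c_\infty$ escape to infinity. At most $2m$ tend to zeros of $Q$, since $c_\xi\le m_\xi+1\le2m_\xi$ when $m_\xi\ge1$. At least $2k$ points remain. By \eqref{eq:clusters} their limits are distinct. At these limits $Q\ne0$ and $P=FQ$, so $R=F$. The limits form a symmetric set, which does not contain $0$ because $c_0$ is even. Choose $k$ pairs from this set. Lemma~\ref{lem:loewner} gives $\tH=R$, and \eqref{eq:main} follows.

Finally, suppose that $R$ has $n$ poles. Then $k=n$, $\deg Q=n$, and $Q$ has no zero in $\Omega$. So $\psi_\eta\to|F-R|/\tau$ uniformly on $[a,b]$. By (b), the maximum of the limit on each gap is at least $\lambda$, and by Step 2 it is at most $\lambda$.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $H$ be the transfer function of a system of any order without poles in $\Omega$, and let $F$ be a response. In (i) and (ii), errors are absolute.
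\begin{itemize}
\item[(i)] If $|F-H|\le\delta$ on $\Omega$, with any $\delta\ge0$, then the Loewner model of Theorem~\ref{thm:main} satisfies
\[
\sup_\Omega|H-\tH|\le2\Delta_n(H)+3\delta .
\]
\item[(ii)] If, in addition, $H$ is stable and $\Omega=\ii\R$, then
\[
\|H-\tH\|_\infty\le2\sum_{j>n}h_j(H)+3\delta .
\]
The model is stable and of order $n$ whenever $2\Delta_n(H)+3\delta<h_n(H)$.
\item[(iii)] If $\ord H\le n$ and $|F-H|\le\delta|H|$ on $\Omega$ with $\delta<1/2$, then the model obtained with $\beta=1$ and any $\alpha>0$ satisfies
\[
|H-\tH|\le\frac{3\delta}{1-2\delta}\,\bigl(|H|+\alpha\bigr)\qquad\text{on }\Omega .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from $\Delta_n(F)\le\Delta_n(H)+\delta$. Part (ii) follows from (i), (H1), and (H3). In (iii), the choice $G=H$ gives $\Delta_n(F)\le\delta/(1-\delta)$, so $\Delta_n^*(F)\le2\delta/(1-2\delta)$. Insert $\tau\le\alpha+(1+\delta)|H|$ in \eqref{eq:main} and add $|F-H|\le\delta|H|$.
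\end{proof}

For $\delta=0$, part (ii) says that interpolation at no more than $n$ real frequencies can always achieve the familiar a priori bound of balanced truncation, twice the sum of the neglected Hankel singular values.

\subsection{Sharpness of the factor two}
The constant cannot be lowered, even if only one interpolation condition is imposed and only stable, strictly proper competitors are allowed.

\begin{proposition}\label{prop:sharp}
For every $n\ge1$ and $1<c<2$ there are stable systems $H$ and $G$, with $\ord G=n$, such that
\[
\|H-R\|_\infty>c\,\|H-G\|_\infty
\]
for $R=0$ and for every $R$ of order at most $n$ that agrees with $H$ at some point of $\ii\R$.
\end{proposition}
\begin{proof}
Take any stable system $G$ of order $n$ and $0<3\delta<h_n(G)$. For positive integers $N$ put
\[
H_N(s)=G(s)+\delta\,\frac{N}{s+N}\Bigl(\frac{1-s}{1+s}\Bigr)^N .
\]
Then $\|H_N-G\|_\infty=\delta$, and $\|H_N\|_\infty\ge h_n(G)-\delta>2\delta$ by (H3). This settles $R=0$.

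Suppose that for every $N$ some $R_N=P_N/Q_N$ of order at most $n$ satisfies $\|H_N-R_N\|_\infty\le c\delta$ and agrees with $H_N$ at a point $\ii x_N$. Normalize the coefficient vectors and pass to a subsequence with limit $(P,Q)$. Then $|P-GQ|\le3\delta|Q|$ on the axis, so $Q\neq0$. By (H3), $Q$ has degree $n$ and all its zeros lie in the open left half-plane. Therefore $D_N=R_N-G$ converges uniformly on the axis to a function $D$, and there is a constant $K$ with
\begin{equation}\label{eq:decay}
|D_N(\ii\omega)|\le K/(1+|\omega|)\qquad\text{for all large }N .
\end{equation}

Given $\omega\in\R$ and $|\zeta|=1$, there are points tending to $\ii\omega$ at which $((1-s)/(1+s))^N=\zeta$. Hence $|\delta\zeta-D(\ii\omega)|\le c\delta$ for all such $\zeta$, which gives $\|D\|_\infty\le(c-1)\delta<\delta$. The interpolation condition gives
\[
|D_N(\ii x_N)|=\frac{\delta N}{|N+\ii x_N|}.
\]
So $|x_N|/N$ stays away from zero. But then $|x_N|\,|D_N(\ii x_N)|$ is at least a positive multiple of $N$, which contradicts \eqref{eq:decay}.
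\end{proof}

\subsection{Remarks on Theorem~\ref{thm:main}}
First, the partition has no effect on $\tH$ in exact arithmetic, and neither does a rescaling of the pencil. Accordingly, no condition number appears in \eqref{eq:main}.

Second, the construction uses only $F$. A good approximant $G$ enters the analysis through Lemma~\ref{lem:gap}, but it need not be known. The same lemma certifies any computed set of points: if a real interpolant of order $n$ at $n$ conjugate pairs has absolute error peaks that differ by a factor of at most $K$, then its error is at most $2K\Delta_n(F)$. The theorem is an existence result. We do not claim that a particular levelling iteration converges.

Third, $F$ must be known on the whole band. Noisy samples on a grid can be joined linearly, and each datum of the Loewner model is then a convex combination of two neighboring samples. We do not claim that the points can be taken from the grid.

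Fourth, $\tH$ has no poles in $\Omega$, but outside the situation of Corollary~\ref{cor:noise}(ii) the theorem does not assert that it is stable.

\section{Interpolation points that do not depend on the noise}\label{sec:fixed}
The points of Theorem~\ref{thm:main} adapt to the noise. We now fix the points first, as in \cite{DP}. Throughout this section $H=p/q$ is a stable system of order exactly $n$, with $\deg q=n$, and
\[
h=\Bigl(\sum_{j=1}^n\frac1{h_j(H)}\Bigr)^{-1},\qquad\text{so that}\qquad\frac{h_n(H)}n\le h\le h_n(H).
\]

\subsection{Points that do not amplify the variance}
A \emph{noise profile} is a positive function $w$ on $\ii\R$ such that $|q(\ii\omega)|^2w(\ii\omega)^2$ is an even polynomial in $\omega$ of degree $2n-2$ or $2n$. Absolute noise corresponds to $w=1$. Relative noise is dominated by the profiles
\begin{equation}\label{eq:profile}
w(\ii\omega)^2=|H(\ii\omega)|^2+\eta\,\frac{(1+\omega^2)^{n-1}}{|q(\ii\omega)|^2},\qquad\eta>0 .
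\end{equation}
For distinct points $s_j=\ii x_j$, $j=1,\dots,2n$, let $\ell_j$ be the Lagrange polynomials of degree $2n-1$, and put
\[
\Lambda_j(s)=\ell_j(s)\frac{q(s_j)^2}{q(s)^2},\qquad\varrho(x)=|q(\ii x)|^2\,w(\ii x).
\]
The next proposition is a weighted version of an argument of Fej\'er \cite{Fejer}. Such points are familiar as $D$-optimal designs; see \cite{DHI}.

\begin{proposition}\label{prop:fejer}
The function $W=\prod_{j<l}|x_j-x_l|\big/\prod_j\varrho(x_j)$ attains its maximum over the symmetric sets $\{x_1,\dots,x_{2n}\}=\{\pm\omega_1,\dots,\pm\omega_n\}$. At a maximizer,
\begin{equation}\label{eq:fejer}
\sum_{j=1}^{2n}w(s_j)^2|\Lambda_j(s)|^2\le w(s)^2,\qquad s\in\ii\R .
\end{equation}
\end{proposition}
\begin{proof}
The function $\varrho^2$ is a positive even polynomial of degree $4n-2$ or $4n$. So $W$ is at most a constant times the product of the chordal distances $|x_j-x_l|(1+x_j^2)^{-1/2}(1+x_l^2)^{-1/2}\le1$. The distance between $\omega$ and $-\omega$ tends to zero as $\omega\to\infty$. Hence the maximum is attained, at distinct points. By symmetry, the partial derivatives of $\log W$ at $\omega_j$ and $-\omega_j$ are opposite. Stationarity under symmetric variations therefore makes all of them zero.

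Put $V(x)=\sum_j\varrho(x_j)^2\ell_j(\ii x)^2/\varrho(x)^2$, and note that $\ell_j(\ii x)$ is real. Then $V(x_j)=1$ and $V'(x_j)=2\,\partial\log W/\partial x_j=0$. The polynomial $\varrho^2(1-V)$ has degree at most $4n$, so it equals $c\prod_j(x-x_j)^2$. Here $c\ge0$ is the coefficient of $x^{4n}$ in $\varrho^2$. Thus $V\le1$, which is \eqref{eq:fejer}.
\end{proof}

\subsection{Bounding the error due to noise}
To pass from first-order perturbations to finite ones, we control the denominator of the model. The proof uses compressions of multiplication operators as in \cite{Sarason}.

\begin{lemma}\label{lem:den}
Let $P,Q$ be complex polynomials with $\deg P\le n-1$ and $\deg Q\le n$. Put $f=Q/q$ and $r=P/q-Hf$. Then $\|f-f(\infty)\|_\infty\le2\|r\|_\infty/h$.
\end{lemma}
\begin{proof}
The function $\Theta(s)=q(-s)/q(s)$ is inner in the right half-plane. Let $\Pi$ be the orthogonal projection of $\mathcal H_2$ onto the $n$-dimensional space $\mathcal K=\mathcal H_2\ominus\Theta\mathcal H_2$. For $\phi\in\mathcal H_\infty$ define $T_\phi v=\Pi(\phi v)$ on $\mathcal K$. Then $\|T_\phi\|\le\|\phi\|_\infty$ and $T_\Theta=0$. Also $T_{\phi_1\phi_2}=T_{\phi_1}T_{\phi_2}$, because $\Theta\mathcal H_2$ is invariant under multiplication.

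For a proper rational function $g$ with denominator $q$, put $g^\sharp(s)=\Theta(s)g(-s)\in\mathcal H_\infty$. After the reflection $s\mapsto-s$, the Hankel operator of $g$ sends $v\in\mathcal H_2$ to the component of $\Theta^{-1}g^\sharp v$ orthogonal to $\mathcal H_2$. This component is $\Theta^{-1}\Pi(g^\sharp v)$, and it vanishes for $v\in\Theta\mathcal H_2$. So $T_{g^\sharp}$ has the singular values $h_1(g),\dots,h_n(g)$.

The identity $\Theta(s)^2r(-s)=\Theta\,(P/q)^\sharp-H^\sharp f^\sharp$ now gives $\|T_{H^\sharp}T_{f^\sharp}\|\le\|r\|_\infty$. The trace norm of $T_{H^\sharp}^{-1}$ is $1/h$. Hence $\sum_jh_j(f)\le\|r\|_\infty/h$, and (H2) completes the proof.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $s_1,\dots,s_{2n}$ be the points of Proposition~\ref{prop:fejer}. Consider data $H(s_j)+e_j$ with complex errors that satisfy
\begin{equation}\label{eq:threshold}
|e_j|\le\delta\,w(s_j),\qquad\delta\le\frac{h}{8\sqrt{2n}\,\|w\|_\infty}.
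\end{equation}
Then, for every partition, the Loewner model exists, is stable, has $n$ poles, and satisfies
\begin{equation}\label{eq:expansion}
\Bigl|\tH-H-\sum_je_j\Lambda_j\Bigr|\le\frac{16\,n\,\delta^2\|w\|_\infty}{h}\,w\qquad\text{on }\ii\R .
\end{equation}
\end{theorem}
\begin{proof}
Write $I[y]=\sum_jy_j\Lambda_j$. By \eqref{eq:fejer} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:I}
|I[y]|\le\sqrt{2n}\;w\,\max_j\frac{|y_j|}{w(s_j)}\qquad\text{on }\ii\R.
\end{equation}
The $2n$ linear equations $P(s_j)=(H(s_j)+e_j)Q(s_j)$ have a nonzero solution with $\deg P\le n-1$ and $\deg Q\le n$. Every nonzero solution has $Q\ne0$. Define $f$ and $r$ as in Lemma~\ref{lem:den}. The function $r=(Pq-pQ)/q^2$ has a numerator of degree at most $2n-1$, and $r(s_j)=f(s_j)e_j$. So $r=I[fe]$, and the lemma gives
\[
\|f-f(\infty)\|_\infty\le\kappa\|f\|_\infty,\qquad\kappa=\frac{2\sqrt{2n}\,\delta\|w\|_\infty}{h}\le\frac14 .
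\]
Hence $f(\infty)\ne0$. Normalize $f(\infty)=1$. Then $\|f-1\|_\infty\le\kappa/(1-\kappa)<1$. By the maximum principle, $Q$ has all its $n$ zeros in the open left half-plane. If $P$ and $Q$ had a common zero, dividing it out would give a nonzero solution with $f(\infty)=0$. So $P/Q$ is stable with $n$ poles, and it equals $\tH$ by Lemma~\ref{lem:loewner}.

Finally, $\tH-H=r/f$, so
\[
\tH-H-I[e]=\frac{I[(f-1)e]-(f-1)I[e]}{f}.
\]
By \eqref{eq:I}, the modulus is at most $\frac{2\kappa}{1-2\kappa}\sqrt{2n}\,\delta w\le4\kappa\sqrt{2n}\,\delta w$. This is \eqref{eq:expansion}.
\end{proof}

\begin{corollary}\label{cor:H2}
There are $n$ conjugate pairs of points on $\ii\R$, depending only on $H$, with the following property. Let the data be $H(s_j)(1+\sigma\epsilon_j)$, where the $\epsilon_j$ are independent circular complex Gaussian variables with $\mathbb E|\epsilon_j|^2=1$. Let $t\ge1$ and
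\[
0<\sigma\le\frac{h}{40\,n\,\bigl(\log(2n)+t^2/2\bigr)\,\|H\|_\infty}.
\]
Then, with probability at least $1-3e^{-t^2/2}$, the Loewner model is stable and
\[
\|\tH-H\|_{\mathcal H_2}\le2t\,\sigma\,\|H\|_{\mathcal H_2}.
\]
\end{corollary}
\begin{proof}
Let $\|\cdot\|_2$ be the $L^2$ norm on the axis, normalized like the $\mathcal H_2$ norm. Use the profile \eqref{eq:profile}, with $\eta$ so small that $\|w\|_\infty\le\frac54\|H\|_\infty$ and $\|w\|_2\le\frac54\|H\|_2$. Put $K^2=\log(2n)+t^2/2>1$. With probability at least $1-2ne^{-K^2}=1-e^{-t^2/2}$, all $|\epsilon_j|\le K$. On this event \eqref{eq:threshold} holds with $\delta=\sigma K$, and the right-hand side of \eqref{eq:expansion} is at most $\sigma w/2$.

By \eqref{eq:fejer}, the linear term $Z(s)=\sum_j\sigma H(s_j)\epsilon_j\Lambda_j(s)$ is circular Gaussian with variance at most $\sigma^2w(s)^2$. Hence $\mathbb E\exp\bigl(|Z(s)|^2/(2\sigma^2w(s)^2)\bigr)\le2$. Jensen's inequality for the probability measure proportional to $w^2\,d\omega$ gives
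\[
\mathbb E\exp\Bigl(\frac{\|Z\|_2^2}{2\sigma^2\|w\|_2^2}\Bigr)\le2 .
\]
So $\|Z\|_2\le t\sigma\|w\|_2$ with probability at least $1-2e^{-t^2/2}$. On the intersection of the two events, the error is at most $\frac54(t+\frac12)\sigma\|H\|_2\le2t\sigma\|H\|_2$.
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:fixed}}
First, for independent noise with standard deviation $\sigma w$, the bound \eqref{eq:fejer} says that the first-order error has standard deviation at most $\sigma w$ at every frequency. No points on the axis give a smaller multiple of $w$, since the error at an interpolation point is the noise itself.

Second, for fixed points and worst-case noise, a threshold of the form \eqref{eq:threshold} is necessary. Let $w=1$ and $\delta>2h_n(H)$, and take any $2n$ points on the axis. By (H1), after subtracting the value at infinity, there is a stable strictly proper function with fewer than $n$ poles within $2h_n(H)$ of $H$. Add simple fractions with tiny residues until it has $n$ poles, one of which is on the axis away from the points. The resulting values are within $\delta$ of those of $H$, and by Lemma~\ref{lem:loewner} their Loewner model is unbounded on the axis. So for $w=1$ the threshold is optimal up to a factor of order $n^{3/2}$. By Corollary~\ref{cor:noise}(i), the threshold disappears when the points may depend on the data.

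Third, Theorem~\ref{thm:fixed} applies to a system of higher order if its deviation from $H$ is small enough to be included in the $e_j$. Without such an assumption, we do not know whether one set of points can always be both near-best and insensitive to later perturbations of the data.

\section{An example}
The levelling in Theorem~\ref{thm:main} can be carried out by hand for $H(s)=(s+1)^{-2}$, with $n=1$, $\Omega=\ii\R$, and absolute errors. The Hankel singular values are $(\sqrt2\pm1)/4$. So $\Delta_1(H)=(\sqrt2-1)/4$ by (H1) and (H3). The Loewner model at $\pm\ii\omega_1$ is $\tH(s)=1/(2s+1-\omega_1^2)$, and
\[
|H(\ii\omega)-\tH(\ii\omega)|=\frac{|\omega^2-\omega_1^2|}{(1+\omega^2)\sqrt{4\omega^2+(1-\omega_1^2)^2}} .
\]
For $\omega_1=\sqrt2-1$, the peak in the first gap is at $\omega=0$, and the peak in the second gap is at $\omega^2=2\sqrt2-1$. Both have height $(\sqrt2-1)/2=2\Delta_1(H)$. The peaks are level, and the bound of Theorem~\ref{thm:main} holds with equality.

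\end{document}
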